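\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}

\begin{document}

\begin{center}
{\Large \textbf{Universal approximation by neural networks with restricted weights and inputs from a Fr\'{e}chet space}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\smallskip

\textbf{Abstract.} We ask which sets of weights give the universal approximation property to shallow networks with inputs from a topological vector space. In $\mathbb{R}^{d}$ the answer is the theorem of Vostrecov and Kreines: no nonzero homogeneous polynomial may vanish on the weights. We prove that this criterion is valid in a Fr\'{e}chet space if and only if the space is nuclear. In all other Fr\'{e}chet spaces, including every infinite-dimensional Banach space, no class of polynomials gives a criterion. We also obtain a sharp substitute in Hilbert space and exact conditions for the universality of diagonal and quadratic cones of weights.

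\bigskip

\begin{center}
{\large \textbf{1. Introduction}}
\end{center}

A feedforward neural network sees its input only through the linear measurements made by its first hidden layer. With a single hidden layer and an input $\mathbf{x}\in\mathbb{R}^{d}$, the network computes
\begin{equation*}
\sum_{i=1}^{r}c_{i}\sigma(\mathbf{w}^{i}\cdot\mathbf{x}-\theta_{i}),\tag{1.1}
\end{equation*}
where the $\mathbf{w}^{i}$ are the \textit{weights}, the $\theta_{i}$ are the \textit{thresholds} and $\sigma$ is the \textit{activation function}. Leshno, Lin, Pinkus and Schocken \cite{Leshno} determined which continuous $\sigma$ make the functions (1.1) dense in $C(K)$ for all compact $K$. These are exactly the non-polynomial ones. We fix such a $\sigma$ for the rest of the paper.

The companion question, which weights are needed, also has a complete answer in $\mathbb{R}^{d}$. Suppose that the weights must be multiples of vectors from a given set $W$. Then density holds if and only if no nonzero homogeneous polynomial vanishes on $W$. This is due to Vostrecov and Kreines \cite{VK} and was developed further by Lin and Pinkus \cite{LP}. Its probabilistic counterpart is the sharp Cram\'{e}r--Wold theorem of Cuesta-Albertos, Fraiman and Ransford \cite{CFR}.

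Ismailov \cite{Ism} considered networks whose input belongs to a topological vector space (TVS) $X$ and whose weights belong to the continuous dual $X^{\ast}$. He proved that these networks, called TVS-FNNs, are dense when $X$ has the Hahn--Banach extension property, and observed that a normalized part of $X^{\ast}$ supplies enough directions. This leads to the question of which parts of $X^{\ast}$ do so. For a nonempty set $W\subset X^{\ast}$ put
\begin{equation*}
\mathcal{N}(\sigma,W)=span\{\sigma(tw(x)-\theta):w\in W,\ t,\theta\in\mathbb{R}\}.\tag{1.2}
\end{equation*}
We call $W$ \textit{universal} if $\mathcal{N}(\sigma,W)$ is dense in $C(K)$ for every compact set $K\subset X$. We work mainly in Fr\'{e}chet spaces. By a theorem of Kalton \cite{Kal}, they are precisely the complete metrizable spaces with the Hahn--Banach extension property.

Our purpose is to determine the input spaces in which universality can be tested by polynomials. The answer is a dichotomy (Theorem 2.1).

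\begin{itemize}
\item \textbf{Nuclear spaces:} If $X$ is nuclear, for instance if $X=C^{\infty}(\mathbb{T}^{d})$, then the Vostrecov--Kreines criterion holds for continuous polynomials on $X^{\ast}$.

\item \textbf{All other Fr\'{e}chet spaces:} There is a non-universal set $W$ such that every homogeneous polynomial vanishing on $W$ has a universal zero set. Hence the criterion cannot be repaired by changing the class of polynomials.
\end{itemize}

We do not describe all universal sets in the second case, but we prove three sharp results about it. Theorem 2.2 finds the exact continuity requirement under which a polynomial obstructs universality in Hilbert space. For Sobolev spaces on $\mathbb{T}^{d}$ it amounts to a loss of $d$ derivatives. Theorem 2.3 shows that an indefinite cone $\sum\lambda_{j}w_{j}^{n}=0$ is universal for inputs from $l_{p}$ if and only if $\sum|\lambda_{j}|^{p/n}=\infty$. Theorem 2.4 shows that a light cone $t^{2}=Q(w)$, over any Fr\'{e}chet space, fails to be universal if and only if $Q$ is the covariance of a Gaussian measure.

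Earlier infinite-dimensional results are mostly sufficient conditions. Sun and Cheney \cite{Sun} studied density of ridge functions on Banach spaces; their necessary and sufficient conditions concern $\mathbb{R}^{d}$. Chen and Chen \cite{Chen} used combinations of point evaluations as weights. In Hilbert space, a set of positive measure for a nondegenerate Gaussian law is universal \cite{CFR}. In \cite{Ism2}, density of the ridge functions generated by a family is named the $D$-property and serves as a hypothesis. The set $X^{\ast}$ is universal whenever it separates points (see \cite{BG,BX}). More generally, Bilokopytov and Xanthos \cite[Theorem 2.4]{BX} proved that a \textit{linear subspace} of $X^{\ast}$ is universal if and only if it separates points. We know of no earlier criterion for general sets of weights on an infinite-dimensional space.

\bigskip

\begin{center}
{\large \textbf{2. Main results}}
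\end{center}

All spaces are real. A \textit{homogeneous polynomial} of degree $n\geq1$ on $X^{\ast}$ is a function $P(w)=A(w,...,w)$, where $A$ is a symmetric $n$-linear form. Its zero set is denoted by $Z(P)$. We call $P$ \textit{continuous} if $|P(w)|\leq\max_{x\in K}|w(x)|^{n}$ for some compact set $K\subset X$ and all $w\in X^{\ast}$.

For a continuous seminorm $p$ on $X$, let $X_{p}$ be the completion of the normed space $X/\ker p$. The space $X$ is \textit{nuclear} if for every continuous seminorm $q$ there is a continuous seminorm $p\geq q$ for which the canonical map $X_{p}\rightarrow X_{q}$ is nuclear. We use the following classical facts.

\begin{itemize}
\item[(N1)] A nuclear Fr\'{e}chet space is reflexive and its strong dual is nuclear \cite{Pie1}. Every nuclear space is isomorphic to a subspace of a power of the space $(s)$ of rapidly decreasing sequences \cite{Kom}.

\item[(N2)] The definition of a nuclear space is unchanged if the maps $X_{p}\rightarrow X_{q}$ are only required to be absolutely summing \cite{Pie1}. A product of two $2$-summing operators is nuclear. An operator with nuclear adjoint is integral, hence absolutely summing \cite[Chapter 5]{DJT}.
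\end{itemize}

Unless stated otherwise, a \textit{measure} is a signed Radon measure with compact support. We write $\Vert\mu\Vert$ for its total variation, $J_{\ast}\mu$ for its image under a map $J$, and $\widehat{\mu}(w)=\int e^{iw(x)}d\mu(x)$. The letter $C$ denotes constants which may change from line to line.

\bigskip

\textbf{Theorem 2.1.} \textit{For a Fr\'{e}chet space $X$ the following statements are equivalent.}

\begin{itemize}
\item[(a)] \textit{$X$ is nuclear.}

\item[(b)] \textit{A set $W\subset X^{\ast}$ is universal if and only if no nonzero continuous homogeneous polynomial vanishes on $W$.}

\item[(c)] \textit{There is a family $\mathcal{P}$ of homogeneous polynomials on $X^{\ast}$, continuous or not, such that a set $W\subset X^{\ast}$ is universal if and only if no member of $\mathcal{P}$ vanishes on $W$.}

\item[(d)] \textit{If $W$ is universal, $v\in X^{\ast}$ and $n\geq1$, then $v(x)^{n}$ can be approximated uniformly on each compact set by linear combinations of the functions $w(x)^{n}$, $w\in W$.}
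\end{itemize}

\textbf{Proof.} There are seven steps. The first three treat nuclear spaces, and the last four construct a counterexample in an arbitrary non-nuclear space.

\bigskip

\textit{Step 1: Annihilating measures.} This step is valid in every TVS whose dual separates points. By the Stone--Weierstrass theorem,
\begin{equation*}
\text{if }\widehat{\mu}=0\text{ on a linear subspace of }X^{\ast}\text{ that separates points, then }\mu=0.\tag{2.1}
\end{equation*}
By the univariate case of \cite{Leshno}, a measure $\mu$ is orthogonal to all the functions $\sigma(tw(x)-\theta)$ with a given $w$ if and only if $w_{\ast}\mu=0$. Say that $\mu$ \textit{annihilates} $W$ if $\widehat{\mu}(tw)=0$ for all $t\in\mathbb{R}$ and $w\in W$. The Hahn--Banach and Riesz theorems show that $W$ is not universal if and only if some nonzero measure annihilates it.

Let $\mu$ be such a measure. Its moments
\begin{equation*}
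m_{n}(w)=\int w(x)^{n}d\mu(x),\qquad n\geq1,
\end{equation*}
are continuous homogeneous polynomials. Expanding $\widehat{\mu}(tw)$ in powers of $t$, we see that they all vanish on $W$. Since $\widehat{\mu}(0)=0$ and $\mu\neq0$, one of them is not identically zero. Thus the ``if'' part of (b) is always true.

In the other direction, let $P\neq0$ be a homogeneous polynomial of degree $n$. Suppose that two measures satisfy
\begin{equation*}
\widehat{\mu}=(-i)^{n}P\,\widehat{\nu},\qquad\nu(X)\neq0.\tag{2.2}
\end{equation*}
Then $\mu$ annihilates $Z(P)$. Also $\widehat{\mu}(tw)\neq0$ if $P(w)\neq0$ and $t\neq0$ is small. Hence $Z(P)$ is not universal.

\bigskip

\textit{Step 2: Sufficiently regular polynomials.} Let $S:l_{2}\rightarrow X$ be a continuous linear map and put $y_{j}=Se_{j}$. We show that $Z(P)$ is not universal if $P\neq0$ has degree $n$ and
\begin{equation*}
|P(w)|\leq C\Big(\sum_{j}j^{-2\beta}w(y_{j})^{2}\Big)^{n/2}\quad\text{for some }\beta>1-\frac{1}{2n}.\tag{2.3}
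\end{equation*}
In $\mathbb{R}^{d}$ one applies $P(D)$ to a bump function. We replace the bump function by a differentiable product measure (see \cite{Bog2} for such measures).

By polarization, the symmetric form of $P$ defines a bounded form on the range of the map $w\mapsto(j^{-\beta}w(y_{j}))\in l_{2}$. Extend it, by continuity and orthogonal projection, to a bounded symmetric form $A$ on $l_{2}$. Write $\beta=\alpha+\gamma$ with $\alpha>1/2$ and $2\gamma>(n-1)/n$. For $J=(j_{1},...,j_{n})$ put
\begin{equation*}
b_{J}=A(e_{j_{1}},...,e_{j_{n}})(j_{1}\cdots j_{n})^{-\gamma}.
\end{equation*}
Then $\sum_{J}b_{J}^{2}<\infty$. This is clear for $n=1$. For $n\geq2$ it suffices, by symmetry, to sum over those $J$ whose largest entry is $j_{n}$. For them
\begin{equation*}
(j_{1}\cdots j_{n})^{-2\gamma}\leq(j_{1}\cdots j_{n-1})^{-2\gamma n/(n-1)},\qquad\sum_{j_{n}}A(e_{j_{1}},...,e_{j_{n}})^{2}\leq\Vert A\Vert^{2},
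\end{equation*}
and $2\gamma n/(n-1)>1$.

Let $\rho$ be the probability density on $[-1,1]$ proportional to $(1-t^{2})^{2n}$, and let $\lambda$ be the corresponding product measure on $[-1,1]^{\mathbb{N}}$. For $0\leq l\leq n$ the function $h_{l}=\rho^{(l)}/\rho$ belongs to $L_{2}(\rho\,dt)$, and it has mean zero if $l\geq1$. Put $H_{J}(t)=\prod_{j}h_{l_{j}}(t_{j})$, where $l_{j}$ is the number of occurrences of $j$ in $J$. These functions are bounded in $L_{2}(\lambda)$. Two of them are orthogonal unless their indices have the same set of entries, and at most $n^{n}$ indices share a set of entries. Therefore $H=\sum b_{J}H_{J}$ converges in $L_{2}(\lambda)$.

The map $\Phi(t)=S((j^{-\alpha}t_{j})_{j})$ is continuous on the compact cube $[-1,1]^{\mathbb{N}}$. Put $\nu=\Phi_{\ast}\lambda$ and $\mu=\Phi_{\ast}(H\lambda)$. Integration by parts gives
\begin{equation*}
\int e^{iw(\Phi(t))}H_{J}(t)\,d\lambda(t)=(-i)^{n}\,\widehat{\nu}(w)\prod_{k=1}^{n}j_{k}^{-\alpha}w(y_{j_{k}}).
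\end{equation*}
Multiply by $b_{J}$, sum over $J\in\{1,...,N\}^{n}$ and let $N\rightarrow\infty$. The result is (2.2).

\bigskip

\textit{Step 3: The nuclear case.} Let $X$ be nuclear and $K\subset X$ be compact. Apply (N1) to the strong dual of $X$. Finite powers of $(s)$ are isomorphic to $(s)$, and multiplication by $(j^{k})_{j}$ is continuous on $(s)$. Hence there is a continuous linear map $L:X^{\ast}\rightarrow(s)$ with $\max_{K}|w|\leq\sum_{j}|(Lw)_{j}|$. By reflexivity, $(Lw)_{j}=w(x_{j})$ with $x_{j}\in X$. The sequence $(j^{3}x_{j})$ is weakly bounded, hence bounded. So $Se_{j}=y_{j}:=j^{2}x_{j}$ defines a continuous map $S:l_{2}\rightarrow X$, and
\begin{equation*}
\max_{K}|w|\leq\sum_{j}j^{-2}|w(y_{j})|\leq2\Big(\sum_{j}j^{-2}w(y_{j})^{2}\Big)^{1/2}.
\end{equation*}
Thus every continuous homogeneous polynomial satisfies (2.3) with $\beta=1$ and a suitable $S$. This proves that (a) implies (b).

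Clearly (b) implies (c). It also implies (d). Indeed, if $W$ is universal and $\mu$ is orthogonal to all $w^{n}$, $w\in W$, then (b) forces $m_{n}\equiv0$. So $\mu$ is orthogonal to $v^{n}$.

From now on $X$ is not nuclear. We must disprove (c) and (d).

\bigskip

\textit{Step 4: Biorthogonal systems.} We claim that $X$ has a continuous seminorm $q$ with the following property. Let $F\subset X$ and $E\subset X^{\ast}$ be finite-dimensional subspaces and let $p$ be a continuous seminorm. Then for arbitrarily large $M$ there are vectors $x_{1},...,x_{M}$ on which $E$ vanishes, and functionals $u_{1},...,u_{M}\in X^{\ast}$ vanishing on $F$, such that
\begin{equation*}
u_{i}(x_{j})=\delta_{ij},\qquad p(x_{j})\leq1,\qquad\sum_{j=1}^{M}u_{j}(x)^{2}\leq M^{1/2}q(x)^{2}\quad(x\in X).\tag{2.4}
\end{equation*}

To find $q$ we use Pietsch's technique of Weyl numbers \cite{Pie2}. For continuous seminorms $p\geq q$ put
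\begin{equation*}
\omega_{n}(p,q)=\sup_{B}\,\inf_{\Pi}\,\sup_{p(x)\leq1}\Vert\Pi Bx\Vert.
\end{equation*}
Here $B:X\rightarrow l_{2}$ runs over the linear maps with $\Vert Bx\Vert\leq q(x)$, and $\Pi$ runs over the orthogonal projections with $\dim\ker\Pi\leq n$. These numbers do not increase with $n$, and
\begin{equation*}
\omega_{2n}(p^{\prime},q)\leq\omega_{n}(p^{\prime},p)\,\omega_{n}(p,q)\qquad(p^{\prime}\geq p\geq q).\tag{2.5}
\end{equation*}
Indeed, if $\Vert\Pi Bx\Vert\leq\omega p(x)$, apply the definition of $\omega_{n}(p^{\prime},p)$ to $\Pi B/\omega$. Then project onto the intersection of the ranges of the two projections obtained.

Suppose that for every $q$ there is $p\geq q$ with $\omega_{n}(p,q)=O(n^{-1/20})$. Repeated use of (2.5) gives, for every $q$, a seminorm $p$ with $\omega_{n}(p,q)=O(n^{-1})$. Taking $n=2^{k}$ and telescoping, we can write any admissible $B$ as $\sum_{k\geq0}B_{k}$, where $B_{k}$ has rank at most $2^{k+1}$ and $\Vert B_{k}x\Vert\leq C2^{-k}p(x)$. Let $p^{\ast}$ be the dual norm of $p$, and let $\Pi_{k}$ be the orthogonal projection onto the range of $B_{k}$. Then
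\begin{equation*}
\sum_{j}p^{\ast}(\langle B_{k}\,\cdot\,,e_{j}\rangle)^{2}\leq C4^{-k}\sum_{j}\Vert\Pi_{k}e_{j}\Vert^{2}\leq C2^{-k}.
\end{equation*}
Consequently $\sum_{j}p^{\ast}(\langle B\,\cdot\,,e_{j}\rangle)^{2}\leq C$, with $C$ independent of $B$. So the adjoint of $X_{p}\rightarrow X_{q}$ is $2$-summing. By (N2), $X$ is nuclear, which is a contradiction. Hence we can fix $q$ such that, for every $p\geq q$, we have $\omega_{n}(p,q)>n^{-1/20}$ for infinitely many $n$.

Now let $E$, $F$ and $p$ be given; we may assume that $p\geq q$. Let $\pi$ be a continuous projection of $X$ onto the common kernel of $E$. Enlarge $F$ so that it contains $\ker\pi$, and put $p^{\prime}=p+p\circ\pi$. Take a large $n$ with $\omega_{n}(p^{\prime},q)>\delta:=n^{-1/20}$, and a map $B$ witnessing this inequality.

For $j\leq L:=\lceil n/2\rceil$ we choose $x_{j}\in X$ and $h_{j}\in l_{2}$ successively. Let $\Pi$ be the orthogonal projection with kernel $BF+span\{h_{1},...,h_{j-1}\}$, whose dimension is at most $n$. There is $x$ with $p^{\prime}(x)\leq1$ and $\Vert\Pi Bx\Vert>\delta$. Put $x_{j}=\pi x$ and $h_{j}=\Pi Bx/\Vert\Pi Bx\Vert$. Then $p(x_{j})\leq1$ and $\Pi Bx_{j}=\Pi Bx$. The vectors $h_{j}$ are orthonormal and orthogonal to $BF$. The numbers $a_{ij}=\langle Bx_{j},h_{i}\rangle$ satisfy $a_{jj}>\delta$ and $\sum_{i}a_{ij}^{2}\leq1$.

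We now select a submatrix at random, in the spirit of \cite{BT}. Let $M=\lfloor n^{1/3}\rfloor$. Averaging over all $M$-element subsets of $\{1,...,L\}$, we find one on which
\begin{equation*}
\sum_{i\neq j}a_{ij}^{2}\leq M^{2}/L\leq2n^{-1/3}\leq\delta^{2}/4.
\end{equation*}
Relabel it as $\{1,...,M\}$. The matrix $\mathbf{A}=(a_{ij})_{i,j\leq M}$ is invertible and $\Vert\mathbf{A}^{-1}\Vert\leq2/\delta$. Define $(u_{i}(x))_{i\leq M}=\mathbf{A}^{-1}(\langle Bx,h_{i}\rangle)_{i\leq M}$. Since $4\delta^{-2}\leq M^{1/2}$ for large $n$, the claim follows.

\bigskip

\textit{Step 5: A correction in finite dimensions.} Fix a nonzero $v_{0}\in X^{\ast}$. Call a measure $\mu$ \textit{flat} if
\begin{equation*}
\int g(v_{0}(x))\,w_{1}(x)\cdots w_{l}(x)\,d\mu(x)=0\quad\text{for all }g\in C(\mathbb{R}),\ 0\leq l\leq5,\ w_{1},...,w_{l}\in X^{\ast}.
\end{equation*}
Flat measures have total mass zero and form a linear space. By Fubini's theorem, the convolution of a flat measure with any measure is flat.

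Let $F\subset X$ be a finite-dimensional subspace with a Euclidean norm $|\cdot|$, such that $\dim F\geq2$ and $v_{0}|_{F}\neq0$. Let $\mu$ be a flat measure with a $C_{0}^{\infty}$ density on $F$. Let $E\subset X^{\ast}$ be a finite-dimensional subspace containing $v_{0}$, and let $k\geq1$. We claim that there is $C_{0}$ such that for every $R\geq1$ one can find a finite set $U\subset E$ and a flat measure $\tau$ on $F$ with these properties:

\begin{itemize}
\item[(i)] no nonzero polynomial on $E$ of degree at most $k$ vanishes on $U$;

\item[(ii)] $\mu+\tau$ annihilates $U$;

\item[(iii)] $\Vert\tau\Vert\leq C_{0}R^{-6}$, and $|x|\leq C_{0}R$ on the support of $\tau$.
\end{itemize}

Choose $e\in F$ with $v_{0}(e)=1$. Write the points of $F$ as $se+y$ with $y\in Y=F\cap\ker v_{0}$, and let $f(s,y)$ be the density of $\mu$. Flatness says that each $f(s,\cdot)$ is orthogonal to the polynomials of degree at most $5$. Fix a smooth probability density supported in the unit ball of $Y$, and let $\varphi_{R}$ be its dilate to the ball of radius $R$. The measure $\mu\ast\varphi_{R}$ has density $\int f(s,z)\varphi_{R}(y-z)dz$. In this integral we may subtract from $\varphi_{R}(y-z)$ its Taylor polynomial of degree $5$ in $z$. The remainder has norm at most $C|z|^{6}R^{-6}$ in $L_{1}(dy)$. Hence $\Vert\mu\ast\varphi_{R}\Vert<C_{1}R^{-6}$, with $C_{1}$ independent of $R$.

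For $w\in E$ near $v_{0}$, let $\varphi^{w}$ be the image of $\varphi_{R}\,dy$ under the map $y\mapsto y-\frac{w(y)}{w(e)}e$. It is a probability measure on $\ker w$. Translations are continuous in $L_{1}$. So there is a neighborhood of $v_{0}$ in $E$, depending on $R$, in which $\Vert\mu\ast\varphi^{w}\Vert<C_{1}R^{-6}$ and $\varphi^{w}$ is supported in the ball of radius $2R$. Like any nonempty open set, this neighborhood contains a set $U$ of $r$ points satisfying (i), where $r$ is the dimension of the space of polynomials in (i). Define $\tau$ by
\begin{equation*}
\mu+\tau=\mu\ast\prod_{w\in U}(\delta_{0}-\varphi^{w}),
\end{equation*}
where the product is a convolution product. Such products are the classical source of measures with vanishing projections (cf.\ \cite{Hep}). Property (ii) holds because $\widehat{\varphi^{w}}(tw)=1$. The measure $\tau$ is a sum of $2^{r}-1$ terms, each of which is $\pm\mu\ast\varphi^{w}$ convolved with fewer than $r$ further factors $\varphi^{w^{\prime}}$. Since $r$ does not depend on $R$, this gives (iii) and the flatness of $\tau$.

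\bigskip

\textit{Step 6: Construction of a non-universal set.} The correction $\tau$ is small, but its support is large. We will place many shrunken copies of it in new dimensions, and use (2.4) to read each copy by slightly modified weights.

Choose continuous seminorms $p_{1}\leq p_{2}\leq...$ such that every continuous seminorm is majorized by one of them. We construct increasing sequences of finite-dimensional subspaces $F_{k}\subset X$ and $E_{k}\subset X^{\ast}$, and of finite sets $W_{k}\subset E_{k}$. At the same time we construct flat measures $\mu_{k}$ such that $\mu_{k}$ has a $C_{0}^{\infty}$ density on $F_{k}$ and annihilates $W_{k}$.

Take $v_{1}\in X^{\ast}$ linearly independent of $v_{0}$, and a plane $F_{1}$ on which $(s,y)=(v_{0}(x),v_{1}(x))$ are coordinates. Let $\mu_{1}$ have the density $\psi(s)\psi^{(6)}(y)$, where $\psi\in C_{0}^{\infty}(\mathbb{R})$ is a probability density. Put $E_{1}=span\{v_{0},v_{1}\}$ and $W_{1}=\{v_{0}\}$. For a small nonzero multiple $v_{\ast}$ of $v_{1}$ we have $\widehat{\mu}_{1}(v_{\ast})\neq0$.

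Suppose that stage $k$ is complete. Give $F_{k}$ a Euclidean norm with orthonormal basis $b_{1},...,b_{d}$, and let $C_{0}$ be the constant of Step 5 for $F_{k},\mu_{k},E_{k},k$. Apply Step 4 to $F_{k}$, $E_{k}$ and $p=2^{k}p_{k}$, with a large $M$. Put
\begin{equation*}
N=\lfloor M/d\rfloor,\qquad R=M^{1/5},\qquad\Lambda=C_{0}Rd.
\end{equation*}
Label $Nd$ of the pairs in (2.4) as $(x_{il},u_{il})$, $i\leq N$, $l\leq d$. Take $U$ and $\tau$ from Step 5 for this $R$. Define linear maps $J_{i}:F_{k}\rightarrow X$ and $T_{i}:E_{k}\rightarrow X^{\ast}$ by
\begin{equation*}
J_{i}b_{l}=\Lambda^{-1}x_{il},\qquad T_{i}v=v+\Lambda\sum_{l=1}^{d}v(b_{l})u_{il}.
\end{equation*}
For $v\in E_{k}$ and $x\in F_{k}$ we have
\begin{equation*}
v(J_{j}x)=0,\qquad(T_{i}v)(x)=v(x),\qquad(T_{i}v)(J_{j}x)=\delta_{ij}v(x).
\end{equation*}
Since $\tau$ has mass zero, the measure $\mu^{\prime}=\mu_{k}+\sum_{j\leq N}(J_{j})_{\ast}\tau$ satisfies
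\begin{equation*}
\widehat{\mu^{\prime}}(v)=\widehat{\mu}_{k}(v),\qquad\widehat{\mu^{\prime}}(T_{i}v)=\widehat{\mu}_{k}(v)+\widehat{\tau}(v)\qquad(v\in E_{k}).\tag{2.6}
\end{equation*}
Hence $\mu^{\prime}$ annihilates $W_{k+1}=W_{k}\cup T_{1}U\cup...\cup T_{N}U$. It is flat, because $\tau$ is flat and $v_{0}\circ J_{j}=0$. By (iii), $p_{k}\leq2^{-k}$ on the support of each $(J_{j})_{\ast}\tau$.

We now take $M$ so large that $\Vert\mu^{\prime}-\mu_{k}\Vert\leq2^{-k}$ and
\begin{equation*}
\frac{1}{N}\sum_{i=1}^{N}|(T_{i}v)(x)-v(x)|\leq\frac{q(x)}{k}\qquad(x\in X,\ v\in E_{k},\ |v|\leq p_{k}).\tag{2.7}
\end{equation*}
The first requirement can be met because $\Vert\mu^{\prime}-\mu_{k}\Vert\leq C_{0}MR^{-6}=C_{0}M^{-1/5}$. For the second, (2.4) and the Cauchy--Schwarz inequality bound the square of the left-hand side by
\begin{equation*}
\Lambda^{2}M^{1/2}N^{-1}q(x)^{2}\sum_{l}p_{k}(b_{l})^{2},
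\end{equation*}
and $\Lambda^{2}M^{1/2}N^{-1}=O(M^{-1/10})$.

Let $F_{k+1}$ be spanned by $F_{k}$ and the $x_{il}$. Put $\mu_{k+1}=\mu^{\prime}\ast\eta_{k}$, where $\eta_{k}$ is a probability measure with a $C_{0}^{\infty}$ density on $F_{k+1}$. We take its support so close to $0$ that $p_{k}\leq2^{-k}$ there and $|\widehat{\eta}_{k}(v_{\ast})|\geq1-2^{-k}$. Finally, choose a finite-dimensional space $E_{k+1}\supset E_{k}\cup W_{k+1}$ with the following property: for all $j\leq k$ and $x\in F_{k}$ there is $v\in E_{k+1}$ such that
\begin{equation*}
|v|\leq p_{j},\qquad v(x)\geq p_{j}(x)/2.\tag{2.8}
\end{equation*}
This is possible by the Hahn--Banach theorem and the compactness of finite-dimensional spheres. The induction is complete.

By construction, $\mu_{k}$ is supported in $D_{0}+...+D_{k-1}$, where $D_{j}\subset F_{j+1}$ are compact sets containing $0$, and $p_{j}\leq2^{1-j}$ on $D_{j}$ for $j\geq1$. As $X$ is complete, $K=\sum_{j\geq0}D_{j}$ is a continuous image of $\prod D_{j}$. So $K$ is a compact subset of $X_{0}=\overline{\bigcup F_{k}}$. The norms $\Vert\mu_{k}\Vert$ are bounded, and therefore the $\mu_{k}$ have a weak$^{\ast}$ cluster point $\mu\in C(K)^{\ast}$. By (2.6),
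\begin{equation*}
|\widehat{\mu}(v_{\ast})|\geq|\widehat{\mu}_{1}(v_{\ast})|\prod_{k\geq1}(1-2^{-k})>0.
\end{equation*}
Let $X_{0}^{\perp}$ be the space of functionals vanishing on $X_{0}$. The nonzero measure $\mu$ annihilates
\begin{equation*}
W=\Big(\bigcup_{k}W_{k}\Big)+X_{0}^{\perp},
\end{equation*}
so $W$ is not universal.

\bigskip

\textit{Step 7: Every algebraic cone containing $W$ is universal.} Let $P$ be any homogeneous polynomial vanishing on $W$, and let $\nu$ annihilate $Z(P)$. Take $u\in X_{0}^{\perp}$ and $k\geq\deg P$, and let $T_{i}$ and $U$ come from stage $k$. The function $v\mapsto P(T_{i}v+u)$ is a polynomial on $E_{k}$ of degree at most $k$ which vanishes on $U$. By (i) it is zero. Hence $\widehat{\nu}(T_{i}v+u)=0$ for all $v\in E_{k}$.

Now fix $v\in\bigcup E_{k}$. For all large $k$, (2.7) gives
\begin{equation*}
|\widehat{\nu}(v+u)|=\Big|\frac{1}{N}\sum_{i=1}^{N}\big(\widehat{\nu}(v+u)-\widehat{\nu}(T_{i}v+u)\big)\Big|\leq\frac{1}{k}\int q\,d|\nu|.
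\end{equation*}
Thus $\widehat{\nu}$ vanishes on the linear space $\bigcup E_{k}+X_{0}^{\perp}$.

This space separates points. A point outside $X_{0}$ is detected by $X_{0}^{\perp}$. If $0\neq x\in X_{0}$, choose $j$ with $p_{j}(x)>0$, and then $k\geq j$ and $x^{\prime}\in F_{k}$ with $p_{j}(x-x^{\prime})<p_{j}(x)/4$. The functional given by (2.8) for $x^{\prime}$ does not vanish at $x$. By (2.1), $\nu=0$, and so $Z(P)$ is universal.

If (c) were true, some $P\in\mathcal{P}$ would vanish on $W$. Then (c) would make $Z(P)$ non-universal, which is impossible. To disprove (d), take a nonzero moment $m_{n}$ of $\mu$. It vanishes on $W$, so $Z(m_{n})$ is universal. But $\mu$ is orthogonal to $w^{n}$ for every $w\in Z(m_{n})$, and it is not orthogonal to $v^{n}$ when $m_{n}(v)\neq0$. Theorem 2.1 is proved.

\bigskip

\textbf{Remark.} Step 7 uses only a bound for the degree of $P$. So for each $n$ the set of common zeros of \textit{all} homogeneous polynomials of degree at most $n$ that vanish on $W$ is universal. Note also that, by Step 1 and the Jordan decomposition, a set is universal exactly when its one-dimensional projections determine every compactly supported probability measure among such measures. Hence, for these measures, the sharp Cram\'{e}r--Wold theorem of \cite{CFR} extends to nuclear Fr\'{e}chet spaces and to no other Fr\'{e}chet spaces.

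\bigskip

In Hilbert space the ``only if'' part of (b) survives for polynomials that are continuous in a sufficiently weak norm. The next theorem says how weak the norm must be. We identify $l_{2}$ with its dual.

\bigskip

\textbf{Theorem 2.2.} \textit{Let $X=l_{2}$, $s_{1}\geq s_{2}\geq...>0$ and $\Vert w\Vert_{s}=(\sum s_{j}^{2}w_{j}^{2})^{1/2}$. The following statements are equivalent.}

\begin{itemize}
\item[(a)] \textit{No nonzero homogeneous polynomial that is continuous in the norm $\Vert\cdot\Vert_{s}$ vanishes on a universal set.}

\item[(b)] \textit{$s_{j}=O(j^{-\beta})$ for every $\beta<1$.}
\end{itemize}

\textbf{Proof.} Step 2 above, with $S$ the identity, shows that (b) implies (a). Assume (a) and fix $n\geq2$.

\textit{Step 1: A test polynomial.} For every $N$ there is a symmetric array of signs $\varepsilon_{J}$, $J\in\{1,...,N\}^{n}$, such that $|\sum\varepsilon_{J}v_{j_{1}}\cdots v_{j_{n}}|\leq C_{n}\sqrt{N}$ on the unit sphere of $\mathbb{R}^{N}$. This is the usual random-sign argument (cf.\ \cite{Kah}). For a fixed unit vector, the sum exceeds $t$ in modulus with probability at most $2\exp(-t^{2}/(2\,n!))$, and a net with $e^{O(N)}$ points controls the supremum up to a factor $2$.

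Hence on each block $I_{k}=\{j:2^{k}<j\leq2^{k+1}\}$, $k\geq1$, there is a symmetric $n$-linear form $G_{k}$ of norm at most $1$ whose coefficients $g_{J}$ all have modulus $c\,2^{-k/2}$. Here $c>0$ depends only on $n$. Put
\begin{equation*}
R(w)=\sum_{k\geq1}\sum_{J\in I_{k}^{n}}g_{J}\prod_{i=1}^{n}s_{j_{i}}w_{j_{i}},\qquad P(w)=w_{1}w_{2}^{n-1}-R(w).
\end{equation*}
Then $|R(w)|\leq\Vert w\Vert_{s}^{n}$, so by (a) the set $Z(P)$ is not universal. It contains the graph $\Gamma=\{R(v)e_{1}+e_{2}+v:v\in V\}$, where $V=\{v\in l_{2}:v_{1}=v_{2}=0\}$.

\textit{Step 2: An integral representation.} Let $\mathcal{I}$ consist of the finite sums of constants and functions
\begin{equation*}
w\mapsto\int\langle w,x_{1}\rangle\cdots\langle w,x_{l}\rangle\,d\lambda(x_{1},...,x_{l}),\tag{2.9}
\end{equation*}
where $\lambda$ is a measure on $X^{l}$. This is an algebra. It is stable under translation, directional differentiation, composition with orthogonal projections and passage to homogeneous components. It contains the moments of all measures, and so it has a nonzero homogeneous member vanishing on $\Gamma$. Let $M$ be such a member of least degree.

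The derivative $\partial_{1}M$ is nonzero at some point $w^{0}=R(v^{0})e_{1}+e_{2}+v^{0}$ of $\Gamma$. Otherwise $\partial_{1}M\equiv0$ by minimality. Then $M$ would vanish on the hyperplane $w_{2}=1$, and hence identically.

Write $R(v^{0}+v)=R(v^{0})+R_{1}(v)+...+R_{n}(v)$, where $R_{m}$ is homogeneous of degree $m$ and $R_{n}=R$. Taylor's formula in the first variable gives
\begin{equation*}
\sum_{l\geq0}\frac{1}{l!}\big(R_{1}(v)+...+R_{n}(v)\big)^{l}\,\partial_{1}^{l}M(w^{0}+v)=0\qquad(v\in V).
\end{equation*}
The component of degree $m$ of this identity expresses $\partial_{1}M(w^{0})R_{m}$ as a polynomial in $R_{1},...,R_{m-1}$ and members of $\mathcal{I}$. By induction $R\in\mathcal{I}$. Thus $R$ has the form (2.9) with $l=n$.

Pair the coefficients of $R$ on $I_{k}^{n}$ with those of $G_{k}$. We obtain
\begin{equation*}
c^{2}2^{k(n-1)}s_{2^{k+1}}^{n}\leq\sum_{J\in I_{k}^{n}}g_{J}^{2}\,s_{j_{1}}\cdots s_{j_{n}}=\int G_{k}(x_{1},...,x_{n})\,d\lambda\leq C,
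\end{equation*}
with $C$ independent of $k$. So $s_{j}=O(j^{-1+1/n})$. Since $n$ is arbitrary, (b) follows.

\bigskip

For diagonal polynomials the threshold can be computed exactly. The next result includes the spaces $l_{p}$ with $p<1$, which are not locally convex.

\bigskip

\textbf{Theorem 2.3.} \textit{Let $X=l_{p}$, $0<p<\infty$, and $n\geq2$. Assume that $P(w)=\sum\lambda_{j}w_{j}^{n}$ takes both signs on finitely supported sequences. Then the set $W$ of finitely supported $w$ with $P(w)=0$ is universal if and only if}
\begin{equation*}
\sum_{j}|\lambda_{j}|^{p/n}=\infty.
\end{equation*}

\textbf{Proof.} Put $a_{j}=|\lambda_{j}|^{1/n}$ and $\varepsilon_{j}=\mathrm{sgn}\,\lambda_{j}$.

\textit{Step 1: The series diverges.} Replacing $P$ by $-P$ if necessary, assume that $\sum_{\lambda_{j}>0}a_{j}^{p}=\infty$. Let $\mu$ annihilate $W$. Since $\sum_{j}\int|x_{j}|^{p}d|\mu|<\infty$, the functions $x_{j}/a_{j}$ tend to zero in $|\mu|$-measure along some subsequence with $\lambda_{j}>0$. Let $v$ be finitely supported, with $P(v)=-t^{n}$ and $t>0$. Then $v+te_{j}/a_{j}\in W$ for large $j$ in this subsequence, and so $\widehat{\mu}(v)=0$. For all large $N$, therefore, the analytic function $\widehat{\mu}$ vanishes on a nonempty open subset of $\mathbb{R}^{N}$. By (2.1), $\mu=0$.

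\textit{Step 2: A positive solution of $\partial_{s}\rho=\rho^{(n)}$.} Convolve $(1+t^{2})^{-p-1}$ with a nonzero nonnegative Schwartz function whose Fourier transform has compact support. Normalize the result to a probability density $\rho$. It lies between two positive multiples of $(1+t^{2})^{-p-1}$. Moreover, $\rho=\rho\ast\eta$ for some Schwartz function $\eta$, and $\rho\ast|\eta^{\prime}|\leq C\rho$. By induction, $|\rho^{(l)}|\leq C^{l}\rho$ for all $l$. Hence, if $s_{0}>0$ is small, the functions
\begin{equation*}
\rho_{s}=\sum_{k\geq0}\frac{s^{k}}{k!}\rho^{(nk)},\qquad|s|\leq s_{0},
\end{equation*}
are probability densities with $\rho/2\leq\rho_{s}\leq2\rho$. They satisfy $\partial_{s}\rho_{s}=\rho_{s}^{(n)}$, and $|\rho_{s}^{(l)}|\leq C\rho_{s}$ for $l\leq n$.

Let $\psi\in C_{0}^{\infty}(-s_{0},s_{0})$ be a probability density. On $\mathbb{R}^{N}$ put
\begin{equation*}
f(\xi)=\int\psi(s)\prod_{j}\rho_{\varepsilon_{j}s}(\xi_{j})\,ds,\qquad D=\sum_{j}\varepsilon_{j}\partial_{j}^{n}.\tag{2.10}
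\end{equation*}
The operator $D$ acts on the product as $\partial_{s}$. So $\Vert Df\Vert_{1}\leq\Vert\psi^{\prime}\Vert_{1}$. Also $|\partial_{j}^{l}f|\leq Cf$ for $l\leq n$. Here and below the constants do not depend on $N$.

\textit{Step 3: The series converges.} Choose positive numbers $c_{j}\rightarrow\infty$ and put
\begin{equation*}
g(\xi)=\sum_{j\leq N}g_{j}(\xi_{j}),\qquad g_{j}(t)=c_{j}a_{j}^{p}(1+t^{2})^{p/2}.
\end{equation*}
We can make $\sum c_{j}a_{j}^{p}$ so small that $\int gf\leq1/2$ for all $N$. Let $\chi=\kappa(g)$, where $\kappa$ is smooth, $0\leq\kappa\leq1$, $\kappa=1$ on $[0,1]$ and $\kappa=0$ on $[2,\infty)$. Then $1/2\leq\int\chi f\leq1$.

Let $1\leq l\leq n$. Since $|g_{j}^{(l)}|\leq Cg_{j}$, the chain rule gives $|\partial_{j}^{l}\chi|\leq Cg_{j}$ where $g\leq2$. Elsewhere this derivative is zero. So $\sum_{j}|\partial_{j}^{l}\chi|\leq C$, and the Leibniz rule yields $\Vert D(\chi f)\Vert_{1}\leq C$.

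Let $\nu_{N}$ and $\mu_{N}$ be the images of $\chi f\,d\xi$ and $D(\chi f)\,d\xi$ under $\xi\mapsto(a_{1}\xi_{1},...,a_{N}\xi_{N},0,...)$. They have bounded norms and are supported in the compact set $\{x:\sum c_{j}|x_{j}|^{p}\leq2\}$. They satisfy
\begin{equation*}
\widehat{\mu}_{N}(w)=(-i)^{n}\Big(\sum_{j\leq N}\lambda_{j}w_{j}^{n}\Big)\widehat{\nu}_{N}(w).
\end{equation*}
Take weak$^{\ast}$ limits along a subsequence. We obtain (2.2) at every $w\in X^{\ast}$ for which the series $P(w)$ converges. Hence $W$ is not universal.

\bigskip

Our last theorem applies to every Fr\'{e}chet space, and in particular to every Banach space.

\bigskip

\textbf{Theorem 2.4.} \textit{Let $X$ be a Fr\'{e}chet space and $Q$ be a nonnegative quadratic form on $X^{\ast}$. For inputs from $\mathbb{R}\times X$, the cone}
\begin{equation*}
W=\{(t,w)\in\mathbb{R}\times X^{\ast}:t^{2}=Q(w)\}
\end{equation*}
\textit{is not universal if and only if $Q$ is the covariance of a centered Gaussian Radon probability measure on $X$.}

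\bigskip

\textbf{Proof.} The Gaussian laws in this proof, and their mixtures, need not have compact support.

\textit{Step 1: $Q$ is a Gaussian covariance.} Let $G_{0},G_{1},...$ be independent standard normal variables. An orthonormal basis $(x_{j})$ of the Cameron--Martin space, padded with zeros if it is finite, gives $Q(w)=\sum_{j\geq1}w(x_{j})^{2}$. Let $\Vert\cdot\Vert_{K}$ be the gauge of a compact absolutely convex set of positive Gaussian measure. The zero--one law, Fernique's theorem and Anderson's inequality give $\sup_{N}\mathbb{E}\Vert\sum_{j=1}^{N}G_{j}x_{j}\Vert_{K}<\infty$ (see \cite[Chapters 2 and 3]{Bog1}).

On $\mathbb{R}^{N+1}$ put $|\xi|_{\ast}=|\xi_{0}|+\Vert\sum_{j=1}^{N}\xi_{j}x_{j}\Vert_{K}$ and $G=(G_{0},...,G_{N})$. Then $\mathbb{E}|G|_{\ast}\leq C$, and consequently $|\xi|_{\ast}\leq C\Vert\xi\Vert_{2}$. Define $f$ and $D$ by (2.10) with $n=2$, $\varepsilon_{0}=-1$, $\varepsilon_{j}=1$ for $j\geq1$, and $s_{0}=1/4$. This time $\rho_{s}$ is the centered normal density of variance $1+2s$. As before $\Vert Df\Vert_{1}\leq C$, and also $\int|\xi|_{\ast}f\leq C$.

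Following Gross \cite{Gross}, we smooth the seminorm by Gaussian convolution. Put $g(\xi)=\delta\,\mathbb{E}|\xi+G|_{\ast}$, with $\delta>0$ so small that $\int gf\leq1/2$ for all $N$. This function is smooth and convex, $g(\xi)\geq\delta|\xi|_{\ast}$, and $|\langle\nabla g,\eta\rangle|\leq\delta|\eta|_{\ast}$ for all $\eta$. It follows that
\begin{equation*}
\Vert\nabla g\Vert_{2}\leq C,\qquad\sum_{j}|\partial_{j}^{2}g|=\Delta g\leq\delta\,\mathbb{E}|G|_{\ast},\qquad\Big|\sum_{j}\varepsilon_{j}\,\partial_{j}g\,\partial_{j}f\Big|\leq2\delta|\xi|_{\ast}f.
\end{equation*}
The second estimate uses Gaussian integration by parts. The third uses $\rho_{s}^{\prime}(t)=-t\rho_{s}(t)/(1+2s)$. With $\chi=\kappa(g)$ we again get $\int\chi f\geq1/2$ and $\Vert D(\chi f)\Vert_{1}\leq C$. The map $\xi\mapsto(\xi_{0},\sum_{j\geq1}\xi_{j}x_{j})$ sends the support of $\chi$ into a compact set independent of $N$. Passing to the limit as in the proof of Theorem 2.3, we obtain (2.2) for the polynomial $Q(w)-t^{2}$.

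\textit{Step 2: $W$ is not universal.} Let $\mu\neq0$ annihilate $W$. Its support lies in $\mathbb{R}\times K$ for some compact absolutely convex set $K$. The functions
\begin{equation*}
\int\cos\big(s\sqrt{Q(w)}\big)e^{iw(x)}d\mu(s,x),\qquad\int\sqrt{Q(w)}\sin\big(s\sqrt{Q(w)}\big)e^{iw(x)}d\mu(s,x)
\end{equation*}
vanish on $X^{\ast}$. They are entire on the complexification of each finite-dimensional subspace. Hence $\widehat{\mu}(t,w)=0$ also for complex $(t,w)$ with $t^{2}=Q(w)\neq0$.

By analyticity there are $z>0$ and $v\in X^{\ast}$ with $\widehat{\mu}(iz,v)\neq0$. Let $\lambda$ be the projection to $X$ of the measure $e^{-zs}d\mu(s,x)$. Then $\widehat{\lambda}(v)\neq0$, and $\widehat{\lambda}$ vanishes at all complex zeros of $1+Q/z^{2}$.

Take a finite-dimensional subspace $V\subset X^{\ast}$ containing $v$, and let $\pi:X\rightarrow V^{\ast}$ be the evaluation map. Let $Y$ be a centered Gaussian vector in $V^{\ast}$ with covariance $Q|_{V}$, and let $\gamma_{V}$ be its law. Let $\beta_{V}$ be the law of $\sqrt{2r}\,Y/z$, where $r$ is an independent standard exponential variable. The Fourier transform of $\pi_{\ast}\lambda\ast\beta_{V}$ is $\widehat{\lambda}/(1+Q/z^{2})$. This quotient is entire, because the gradient of the denominator does not vanish at its zeros.

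We now use the division theorem \cite[Theorem 7.3.2]{Hor}: if the transform of a compactly supported distribution remains entire after division by a polynomial, then the quotient is the transform of a distribution whose support has the same convex hull. So $\pi_{\ast}\lambda\ast\beta_{V}$ is supported in $\pi K$, and
\begin{equation*}
\frac{|\widehat{\lambda}(v)|}{1+Q(v)/z^{2}}\leq|\pi_{\ast}\lambda\ast\beta_{V}|(\pi K)\leq\Vert\lambda\Vert\,\beta_{V}(2\pi K).
\end{equation*}
Thus $\beta_{V}(2\pi K)\geq c$, with $c>0$ independent of $V$. Discarding the event $r<c/2$, we get $\gamma_{V}(a\pi K)\geq c/2$ for $a=2z/\sqrt{c}$.

A symmetric convex set of Gaussian measure at least $c/2$ cannot lie in a narrow slab. So it contains a Cameron--Martin ball whose radius depends only on $c$. The Gaussian isoperimetric inequality \cite[Section 4.3]{Bog1} now shows that $\gamma_{V}(b\pi K)\rightarrow1$ as $b\rightarrow\infty$, uniformly in $V$. This is Prokhorov's condition for the consistent family $(\gamma_{V})$ to come from a Radon probability measure on $X$ (see \cite{Sch}). That measure is Gaussian with covariance $Q$, and the proof is finished.

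\bigskip

\begin{center}
{\large \textbf{3. Some corollaries}}
\end{center}

We now apply the theorems to concrete input spaces. The space $C^{\infty}(\mathbb{T}^{d})$ is nuclear. By the kernel theorem, the continuous homogeneous polynomials on its dual are given by smooth symmetric kernels. So Theorem 2.1 describes all universal sets of weights for smooth periodic inputs.

\bigskip

\textbf{Corollary 3.1.} \textit{Let $W$ be a nonempty set of distributions on $\mathbb{T}^{d}$. For inputs from $C^{\infty}(\mathbb{T}^{d})$, the set $W$ is universal if and only if there is no $n\geq1$ and no nonzero symmetric function $\Phi\in C^{\infty}((\mathbb{T}^{d})^{n})$ such that}
\begin{equation*}
\langle w\otimes\cdots\otimes w,\Phi\rangle=0\quad\textit{for all }w\in W.
\end{equation*}

An infinite-dimensional Banach space is never nuclear. Steps 6 and 7 of the proof of Theorem 2.1 therefore give the following.

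\bigskip

\textbf{Corollary 3.2.} \textit{Every infinite-dimensional Banach space admits a non-universal set of weights $W$ such that $Z(P)$ is universal for every homogeneous polynomial $P$ vanishing on $W$.}

\bigskip

In the Fourier basis of the Sobolev space $H^{-r}(\mathbb{T}^{d})$, the norm of $H^{-r-a}(\mathbb{T}^{d})$ has the form $\Vert\cdot\Vert_{s}$ with $s_{j}\asymp j^{-a/d}$. Theorem 2.2 then reads as follows.

\bigskip

\textbf{Corollary 3.3.} \textit{Let $X=H^{r}(\mathbb{T}^{d})$ and $W\subset H^{-r}(\mathbb{T}^{d})$. If no nonzero homogeneous polynomial continuous in the norm of $H^{-r}$ vanishes on $W$, then $W$ is universal. If $W$ is universal, then no nonzero homogeneous polynomial continuous in the norm of $H^{-r-d}$ vanishes on $W$. The last statement becomes false if $H^{-r-d}$ is replaced by $H^{-r-a}$ with $0\leq a<d$.}

\bigskip

\textbf{Corollary 3.4.} \textit{Let $A$ be a bounded self-adjoint operator on $l_{2}$ whose quadratic form takes both signs. The cone $\{w:\langle Aw,w\rangle=0\}$ is universal if and only if $A$ is not of trace class.}

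\bigskip

If $A$ is of trace class, diagonalize it and use Step 3 of the proof of Theorem 2.3 with $p=n=2$. Otherwise, after a change of sign, there is an orthonormal sequence $(h_{j})$ with $\alpha_{j}=\langle Ah_{j},h_{j}\rangle>0$ and $\sum\alpha_{j}=\infty$. Let $\mu$ annihilate the cone. Since $\sum\int\langle h_{j},x\rangle^{2}d|\mu|<\infty$, the functionals $u_{j}=h_{j}/\sqrt{\alpha_{j}}$ tend to zero in $L_{2}(|\mu|)$ along a subsequence. If $\langle Av,v\rangle<0$, the quadratic equation $\langle A(v+tu_{j}),v+tu_{j}\rangle=0$ has a real root with $t^{2}\leq|\langle Av,v\rangle|$. Hence $\widehat{\mu}(v)=0$, and $\mu=0$ by analyticity.

The last two corollaries are cases of Theorem 2.4. In the first we use the Borel--Cantelli lemma to decide when $(\sqrt{\lambda_{j}}\,G_{j})$ belongs to $c_{0}$ almost surely.

\bigskip

\textbf{Corollary 3.5.} \textit{Let $(\lambda_{j})_{j\geq1}$ be a bounded sequence of positive numbers. For inputs $(x_{j})_{j\geq0}$ from $c_{0}$, the cone $\{w\in l_{1}:w_{0}^{2}=\sum_{j\geq1}\lambda_{j}w_{j}^{2}\}$ is universal if and only if $\sum_{j}e^{-\varepsilon/\lambda_{j}}=\infty$ for some $\varepsilon>0$.}

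\bigskip

\textbf{Corollary 3.6.} \textit{Let $T$ be a compact metric space and $k$ be a continuous covariance kernel on $T$. For inputs from $\mathbb{R}\times C(T)$, consider the weights $(t,m)$, where $t\in\mathbb{R}$, $m$ is a measure on $T$ and}
\begin{equation*}
t^{2}=\iint k(a,b)\,dm(a)\,dm(b).
\end{equation*}
\textit{These weights form a universal set if and only if the centered Gaussian process with covariance $k$ has no version with continuous paths.}

\bigskip

The cones in Corollaries 3.4 and 3.5 span the whole dual space, whether or not they are universal. Thus separation of points, which decides universality for linear subspaces of weights \cite{BX}, does not distinguish between the two cases.

\bigskip

\begin{thebibliography}{99}

\bibitem{BG} M. J. Baghbanbashi and A. Ghorbanalizadeh, Density of neural network classes on compact subsets of topological vector spaces, arXiv:2605.22482, 2026.

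\bibitem{BX} E. Bilokopytov and F. Xanthos, A universal approximation theorem and its applications to vector lattice theory, arXiv:2507.20219, 2025.

\bibitem{Bog1} V. I. Bogachev, \textit{Gaussian Measures}, American Mathematical Society, 1998.

\bibitem{Bog2} V. I. Bogachev, \textit{Differentiable Measures and the Malliavin Calculus}, American Mathematical Society, 2010.

\bibitem{BT} J. Bourgain and L. Tzafriri, Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis, \textit{Israel J. Math.} \textbf{57} (1987), 137-224.

\bibitem{Chen} T. Chen and H. Chen, Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems, \textit{IEEE Trans. Neural Netw.} \textbf{6} (1995), 911-917.

\bibitem{CFR} J. A. Cuesta-Albertos, R. Fraiman and T. Ransford, A sharp form of the Cram\'{e}r--Wold theorem, \textit{J. Theoret. Probab.} \textbf{20} (2007), 201-209.

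\bibitem{DJT} J. Diestel, H. Jarchow and A. Tonge, \textit{Absolutely Summing Operators}, Cambridge University Press, 1995.

\bibitem{Gross} L. Gross, Potential theory on Hilbert space, \textit{J. Funct. Anal.} \textbf{1} (1967), 123-181.

\bibitem{Hep} A. Heppes, On the determination of probability distributions of more dimensions by their projections, \textit{Acta Math. Acad. Sci. Hungar.} \textbf{7} (1956), 403-410.

\bibitem{Hor} L. H\"{o}rmander, \textit{The Analysis of Linear Partial Differential Operators I}, Second edition, Springer, 1990.

\bibitem{Ism} V. E. Ismailov, Universal approximation theorem for neural networks with inputs from a topological vector space, \textit{Inform. Process. Lett.} \textbf{193} (2026), 106623; arXiv:2409.12913.

\bibitem{Ism2} V. E. Ismailov, On shallow feedforward neural networks with inputs from a topological space, \textit{Ann. Math. Artif. Intell.}, doi:10.1007/s10472-026-10003-7; arXiv:2504.02321.

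\bibitem{Kah} J.-P. Kahane, \textit{Some Random Series of Functions}, Second edition, Cambridge University Press, 1985.

\bibitem{Kal} N. J. Kalton, Basic sequences in $F$-spaces and their applications, \textit{Proc. Edinburgh Math. Soc.} \textbf{19} (1974), 151-167.

\bibitem{Kom} T. K\={o}mura and Y. K\={o}mura, \"{U}ber die Einbettung der nuklearen R\"{a}ume in $(s)^{A}$, \textit{Math. Ann.} \textbf{162} (1966), 284-288.

\bibitem{Leshno} M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, \textit{Neural Netw.} \textbf{6} (1993), 861-867.

\bibitem{LP} V. Ya. Lin and A. Pinkus, Fundamentality of ridge functions, \textit{J. Approx. Theory} \textbf{75} (1993), 295-311.

\bibitem{Pie1} A. Pietsch, \textit{Nuclear Locally Convex Spaces}, Springer, 1972.

\bibitem{Pie2} A. Pietsch, \textit{Eigenvalues and $s$-Numbers}, Cambridge University Press, 1987.

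\bibitem{Sch} L. Schwartz, \textit{Radon Measures on Arbitrary Topological Spaces and Cylindrical Measures}, Oxford University Press, 1973.

\bibitem{Sun} X. Sun and E. W. Cheney, The fundamentality of sets of ridge functions, \textit{Aequationes Math.} \textbf{44} (1992), 226-235.

\bibitem{VK} B. A. Vostrecov and M. A. Kreines, Approximation of continuous functions by superpositions of plane waves, \textit{Dokl. Akad. Nauk SSSR} \textbf{140} (1961), 1237-1240.

\end{thebibliography}
\end{document}
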